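# Training Generative Adversarial Networks to Optimal Robust Estimators in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust estimators based on generative adversarial networks (GANs) have been analyzed at a global minimax solution, which gradient methods are not known to find. We construct a bounded discriminator with four hidden units for which local search is enough. Until the statistical error is reached, every approximate local maximum points from the generator towards the uncorrupted distribution, whatever the outliers are. Alternating gradient training therefore converges in polynomial time.

For mean estimation, the trained GAN attains the minimax rate under bounded covariance. When the covariance is known, it also does so for bounded moment, sub-exponential and sub-Gaussian families. Under Huber contamination it attains the minimax rate $\epsilon+\sqrt{m/n}$, without logarithmic factors, in every regular $m$-parameter model that can be sampled. In particular, a Gaussian with unknown mean and covariance can be learned to total variation error $O(\epsilon)$ in time polynomial in both the dimension and $1/\epsilon$. The proof rests on an activation function whose Laplacian dominates its squared gradient.

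## 1 Introduction

Robust estimation asks for a parameter of an unknown distribution $p^\star$ when an $\epsilon$ fraction of the $n$ observations cannot be trusted. Minimum distance estimators have optimal error in many models, but they are hard to compute in high dimension. Gao, Liu, Yao and Zhu [1] and Gao, Yao and Zhu [2] proposed to use GANs instead, so that gradient methods could be applied, and proved minimax rates for Gaussian and elliptical models. Zhu, Jiao and Jordan [3] reached nonparametric families by treating the GAN loss as a smoothed Kolmogorov–Smirnov distance.

These guarantees concern a global solution, and smoothness alone does not lead gradient methods to it. Take $p^\star=N(0,1)$, data from $p=(1-\epsilon)p^\star+\epsilon\delta_B$, and a generator $q=N(\theta,1)$ with $\theta>0$. The one-layer loss of [3] is the supremum over $|v|\le1$ and $t\in\mathbb R$ of $|\Phi|$, where
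$$\Phi(v,t)=\mathbb E_p[\mathsf{sigmoid}(vX+t)]-\mathbb E_q[\mathsf{sigmoid}(vX+t)].$$
The function $\Phi$ vanishes at $v=0$ and as $|t|\to\infty$, while $\Phi(1,-B/2)>0$ for large $B$. It therefore has a positive local maximum with $v>0$. There the generator's gradient step increases $\theta$, however large $\theta$ already is. A related difficulty was observed numerically in [1].

Provably efficient estimators have come from other methods, mainly outlier filtering [4, 5]. Under Huber contamination, the standard filters lose a logarithmic factor over the optimal error $O(\epsilon)$. Special algorithms remove it for the Gaussian mean and for Gaussian regression [6, 7]. For a Gaussian with unknown covariance, the algorithm of [6] is quasi-polynomial in $1/\epsilon$. For exponential families with sub-exponential statistics, [8] obtains error $O(\epsilon\log(1/\epsilon))$, even under stronger contamination.

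We show that a GAN can be trained with a proof of convergence, and that the resulting estimator improves on these guarantees under Huber contamination.

- We give a discriminator with no misleading local maxima, and prove that alternating gradient training converges in polynomial time (Theorem 1). To our knowledge, no such guarantee was known for a robust GAN.
- We obtain optimal rates for nonparametric mean estimation (Corollary 1). Under bounded covariance the sampling error is $\sqrt{d/n}$, compared with $(d/n)^{1/4}$ for the global solution in [3].
- We obtain the minimax rate under Huber contamination in every regular parametric model (Corollary 2). For Gaussians this replaces the quasi-polynomial running time of [6] by a polynomial one (Corollary 3).

The closest landscape results are [9, 10, 11]. They optimize over $n$ sample weights and do not involve a discriminator. Our step of summing the second-order condition over hidden units comes from the analysis of low-rank semidefinite programs [12]. Bounding a linear-plus-quadratic expression below by a bounded function is in the spirit of Catoni [13].

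## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $x_+=\max(x,0)$. An Orlicz function $\psi$ is convex, non-decreasing and unbounded on $[0,\infty)$, with $\psi(0)=0$. We put $\psi^{-1}(y)=\inf\{x:\psi(x)>y\}$. Running time counts arithmetic operations, draws from the generator, and evaluations of the features, the score and the activation.

### 2.1 Tasks and corruption models

Each task is given by a feature map $f$ with values in $\mathbb R^m$, and the target is $\mu^\star=\mathbb E_{p^\star}[f]$. We use $f(x)=x$ for the mean, $f(x)=(x,xx^\top)$ for second moments, and $f(x,y)=xy$ for regression. The empirical distribution of the $n$ observed points is $\hat p_n$.

Under *strong contamination*, an adversary inspects $n$ independent draws from $p^\star$ and replaces at most $\epsilon n$ of them. Under *Huber contamination*, a fixed number $n'\ge(1-\epsilon)n$ of points are drawn from $p^\star$, and the adversary inspects them and adds $n-n'$ more.

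Sampling from a distribution within total variation $\epsilon$ of $p^\star$, as in [3], is a case of the first model. Sampling from a mixture $(1-\epsilon)p^\star+\epsilon p'$ is a case of the second. Both statements hold with probability $1-\delta$ after replacing $\epsilon$ by $2\epsilon+C\log(1/\delta)/n$.

### 2.2 Regular generators

A generator is a family $q_\theta$, $\theta\in\mathbb R^m$, with score $s_\theta=\nabla_\theta\log q_\theta$ and an initial point $\theta_0$. Write $\mu_\theta=\mathbb E_\theta[f]$, and let $J_\theta=\mathrm{Cov}_\theta(f,s_\theta)$ be its Jacobian. For $L\ge1$ and $r_0>0$, we call the generator *$(L,r_0)$-regular* if there is a convex set $\Theta$ with the following properties, for all $\theta,\theta'\in\Theta$ and unit vectors $u$.

1. We have $\mathbb E_\theta|u^\top(f-\mu_\theta)|^6\le L$ and $\mathbb E_\theta(u^\top s_\theta)^2\le L$. Also $\nabla_\theta\mathbb E_\theta[h]=\mathrm{Cov}_\theta(s_\theta,h)$ whenever $h/(1+\|f\|^2)$ is bounded.
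2. We have $u^\top J_\theta u\ge1/L$ and $\|J_\theta-J_{\theta'}\|\le L\|\theta-\theta'\|$.
3. Some $\theta^\star\in\Theta$ has $\mu_{\theta^\star}=\mu^\star$. The set $\{\theta\in\Theta:\|\mu_\theta-\mu^\star\|\le r_0\}$ contains $\theta_0$, and its closed $r_0$-neighborhood lies in $\Theta$.

The definition does not require $p^\star=q_{\theta^\star}$. It gives $\|J_\theta\|\le L$ and $\|J_\theta^\top u\|\ge1/L$. Integrating along segments gives
$$L^{-1}\|\theta-\theta'\|\le\|\mu_\theta-\mu_{\theta'}\|\le L\|\theta-\theta'\|,\tag{1}$$
$$|\mathbb E_\theta[h]-\mathbb E_{\theta'}[h]|\le\sqrt L\,\|\theta-\theta'\|\sup_{\vartheta\in[\theta,\theta']}\|h\|_{L^2(q_\vartheta)}.\tag{2}$$

Consider an exponential family with sufficient statistic $f$, in the interior of its natural parameter space. Here $s_\theta=f-\mu_\theta$, the Jacobian is the covariance of $f$, and its derivative is the third central moment. Conditions 1 and 2 then ask only for bounded sixth moments and a covariance bounded below.

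### 2.3 Known results that we use

**Fact 1** (Jin et al. [14]). Let $F:\mathbb R^k\to\mathbb R$ have a $K$-Lipschitz gradient and Hessian, with $\sup F-F(0)\le K$. With probability $1-\delta$, perturbed gradient ascent from $0$ finds a point with $\|\nabla F\|\le\xi$ and $\nabla^2F\preceq\xi I$ in $\mathrm{poly}(K,1/\xi,\log(k/\delta))$ steps. We call such a point a *$\xi$-local maximum*.

**Fact 2** (vector contraction [15] and Talagrand's inequality [16]). Let $G:\mathbb R^7\to[-1,1]$ be 1-Lipschitz with $G(0)=0$. Let $X$ be centered with covariance $\Sigma\preceq I$. With probability $1-\delta$, for all matrices $W$ whose rows have norm at most $\kappa$, the average of $G(WX)$ over $n$ independent draws differs from its expectation by at most
$$C\kappa\sqrt{(\operatorname{tr}\Sigma+\log(2/\delta))/n}+C\log(2/\delta)/n.$$

**Fact 3** (local VC inequality [16, 17]). Consider a class of sets with VC dimension at most $v$, each of probability at most $\pi$. With probability $1-\delta$, all their empirical frequencies are within $C(\sqrt{\pi\Lambda/n}+\Lambda/n)$ of their probabilities, where $\Lambda=v\log(e/\pi)+\log(2/\delta)$.

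## 3 A Framework for Trainable GANs

We replace the scalar activation of the smoothed Kolmogorov–Smirnov distance by a function on $\mathbb R^4$. Let $e_1$ be the first basis vector, and define
$$k(\omega)=\tfrac18\big[(\omega-2)_+^2-(\omega-3)_+^2\big],\qquad w=(1+k)^{-5/4},\qquad T(z)=\int_{1/2}^{\|z+e_1\|^2/2}w(\omega)\,d\omega.$$
For a unit vector $b\in\mathbb R^4$, let $\mathcal L_bT=\operatorname{tr}\nabla^2T-b^\top\nabla^2T\,b$. This is the Laplacian of $T$ in the three directions orthogonal to $b$.

**Lemma 1** (The Laplacian dominates the gradient). *The function $T$ is bounded and has a Lipschitz Hessian. It equals $z_1+\|z\|^2/2$ for $\|z\|\le1$. For all $z$ and all unit vectors $b$,*
$$\|\nabla T\|\le3,\qquad \|\nabla^2T\|\le\tfrac32,\qquad |z^\top\nabla T|\le11,\qquad \tfrac1{16}\|\nabla T\|^2\le\mathcal L_bT\le3.$$

*Proof.* We have $0\le k'\le1/4$ and $1+k(\omega)\ge\omega/4$. Hence $\omega w\le4$ and $0\le-\omega w'\le\frac54w$. At $\omega=\|z+e_1\|^2/2$,
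$$\nabla T=w\,(z+e_1),\qquad \nabla^2T=wI+w'\,(z+e_1)(z+e_1)^\top.$$
The Hessian has eigenvalues $w,w,w$ and $w+2\omega w'\in[-\frac32w,w]$. Therefore $w/2\le\mathcal L_bT\le3w$, while $\|\nabla T\|^2=2\omega w^2\le8w$. Also $|z^\top\nabla T|\le2\omega w+\|\nabla T\|\le11$.

The function $w$ is integrable, so $T$ is bounded. The function $w'$ is Lipschitz, and $|w'|\omega^{1/2}$ and $|w''|\omega^{3/2}$ are bounded, so the Hessian is Lipschitz. Finally, $\|z\|\le1$ implies $\omega\le2$, where $w=1$. ∎

Fix the current generator $q=q_\theta$ and a scale $0<\kappa\le1$. For $V\in\mathbb R^{4\times m}$, the discriminator and its objective are
$$D_V(x)=T\big(\kappa V(f(x)-\mu_\theta)\big),\qquad F(V)=\mathbb E_{\hat p_n}[D_V]-\mathbb E_q[D_V]-\chi(\|V\|_F).$$
The penalty $\chi(x)=4[(x-1)_+^3-(x-2)_+^3]$ is a smooth form of the constraint $\|V\|_F\le1$.

The analysis uses a family of test functions that the algorithm never computes. Fix $0<\gamma\le1/32$. For unit vectors $u\in\mathbb R^m$ and $a,b\in\mathbb R^4$, put
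$$z=\kappa V(f-\mu_\theta),\qquad t=\kappa u^\top(f-\mu_\theta),\qquad H=a^\top\nabla T(z)\,t+\gamma\,\mathcal L_bT(z)\,t^2.$$
By Lemma 1, minimizing over $t$ for the first bound,
$$H\ge-4/\gamma,\qquad H\le3|t|+t^2,\qquad |H-a_1t|\le\|z\|^2+t^2.\tag{3}$$

Let $\Delta=\mu^\star-\mu_\theta$. The only statistical input we need is the one-sided bound
$$\mathbb E_{\hat p_n}[H]-\mathbb E_q[H]\ \ge\ \kappa\,a_1u^\top\Delta-\tau\qquad\text{for all }\|V\|_F\le2\text{ and unit }u,a,b.\tag{4}$$
Since $H$ is bounded below, outliers can do little to violate it, wherever they are placed.

**Lemma 2** (Local maxima point towards the truth). *Let $V$ be a $\xi$-local maximum of $F$ with $\xi\le1$. Then $\|V\|_F\le2$. If also $\Delta\ne0$ and (4) holds with $\tau+2\xi\le\gamma\kappa\|\Delta\|$, then $\|V\|_F>1$ and*
$$\Big\|\frac{V}{\|V\|_F}-\frac{e_1\Delta^\top}{\|\Delta\|}\Big\|_F\le28\gamma.$$

*Proof.* Write $\mathbb D=\mathbb E_{\hat p_n}-\mathbb E_q$. Let $\lambda=\chi'(\|V\|_F)/\|V\|_F\ge0$, with $\lambda=0$ when $\|V\|_F\le1$. Then
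$$\nabla F=\kappa\,\mathbb D\big[\nabla T(z)(f-\mu_\theta)^\top\big]-\lambda V.$$
Pairing with $V$ and using Lemma 1 gives $\|V\|_F\,(\chi'(\|V\|_F)-1)\le22$. Since $\chi'\ge12$ on $[2,\infty)$, we get $\|V\|_F\le2$.

Fix unit vectors $a$ and $u$. Pairing the gradient with $au^\top$ gives
$$\mathbb D\big[a^\top\nabla T(z)\,t\big]\le\lambda\,a^\top Vu+\xi.$$
Choose a unit vector $b$ with $Vu\in\mathbb Rb$, and an orthonormal basis $b_1,b_2,b_3$ of $b^\perp$. Each matrix $b_iu^\top$ has unit norm and is orthogonal to $V$, so the penalty has second derivative $\lambda$ in that direction. Summing the second-order condition over these three directions gives
$$\mathbb D\big[\mathcal L_bT(z)\,t^2\big]\le3(\lambda+\xi).$$
Hence $\mathbb D[H]\le\lambda a^\top Vu+3\gamma\lambda+2\xi$.

Let $E=\kappa e_1\Delta^\top-\lambda V$. Comparing with (4) yields $a^\top Eu\le3\gamma\lambda+\gamma\kappa\|\Delta\|$ for all unit $a,u$. As $E$ has four rows,
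$$\|E\|_F\le6\gamma\lambda+2\gamma\kappa\|\Delta\|.$$
Now $\lambda\le\|\lambda V\|_F\le\kappa\|\Delta\|+\|E\|_F$, so $\lambda\le2\kappa\|\Delta\|$. It follows that $\|E\|_F\le14\gamma\kappa\|\Delta\|<\kappa\|\Delta\|$. In particular $\lambda V\ne0$, which forces $\|V\|_F>1$. The claim follows from the inequality $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|$. ∎

We now describe the training. It takes two parameters $0<\kappa_*\le c_0\le1/(16L^4)$. Set
$$\gamma=\frac1{224L^4},\qquad \alpha=\frac1{36L^6(1+r_0)},\qquad r_j=\Big(1-\frac{\alpha}{8L^2}\Big)^jr_0,$$
$$\kappa_j=\min\{\kappa_*,\,c_0/r_j\},\qquad \xi_j=\gamma\kappa_jr_j/8.$$
Round $j=0,1,\dots$ has two steps.

1. **Discriminator.** With $\theta=\theta_j$ and $\kappa=\kappa_j$, run perturbed gradient ascent to any $\xi_j$-local maximum $V$ of $F$.
2. **Generator.** Hold $D_V$ fixed, including its centering. Compute $\hat g$ within $\kappa_j^2$ of the gradient $g=\nabla_\theta\mathbb E_\theta[D_V]$ at $\theta_j$. Set $\theta_{j+1}=\theta_j+(\alpha r_j/\kappa_j)\,\hat g$.

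The output $\hat\theta$ is the first iterate with $r_j\le1/n$.

**Theorem 1.** *Let the generator be $(L,r_0)$-regular, and let $0<r_*\le r_0/(24L^3)$. Assume that for every $j$ with $r_j\ge r_*$, and every $\theta\in\Theta$ with $\|\mu_\theta-\mu^\star\|\le r_j$, condition (4) holds with $\kappa=\kappa_j$ and $\tau=\gamma\kappa_jr_j/4$. Then, whichever local maxima are found, the iterates stay in $\Theta$ and*
$$\|\mu_{\theta_j}-\mu^\star\|\le\max\{r_j,\ 25L^4r_*\}\qquad\text{for all }j.$$
*With probability $1-\delta$, all rounds can be carried out using samples from the generator, in time polynomial in $n,m,L,r_0,1/\kappa_*,1/\delta$ and $R=\max_i\|f(x_i)-\mu_{\theta_0}\|$.*

**Remark 1.** The inequality $\operatorname{tr}\nabla^2T\ge c\|\nabla T\|^2$ says that $e^{-cT}$ is superharmonic. Positive superharmonic functions on $\mathbb R$ and $\mathbb R^2$ are constant. The argument therefore needs at least three hidden units, and it cannot apply to a scalar activation. The fourth unit lets us avoid the direction in which the penalty is stiff.

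The dependence on $R$ is harmless. If $\mathbb E_{p^\star}\|f-\mu^\star\|^2\le Lm$, then with probability $1-\delta$ every clean feature vector is within $r_0+\sqrt{Lmn/\delta}$ of $\mu_{\theta_0}$. Projecting all feature vectors onto that ball moves only outliers.

*Proof of Theorem 1.* We drop the index $j$ within a round, and write $J=J_{\theta_j}$.

**Size of a step.** Suppose $\theta_j\in\Theta$. Lemma 1 gives $|T(z)-z_1|\le\frac34\|z\|^2$. Since $\|V\|_F\le2$, this remainder has $L^2(q)$ norm at most $3L^{1/3}\kappa^2$. As $g=\mathrm{Cov}_\theta(s_\theta,T(z))$, we get $\|g-\kappa J^\top V^\top e_1\|\le3L\kappa^2$. So $\bar g=\hat g/\kappa$ satisfies
$$\|\bar g-J^\top V^\top e_1\|\le4L\kappa\le\frac1{4L^3},\qquad\|\bar g\|\le3L.\tag{5}$$
The step $\alpha r\bar g$ has length at most $3L\alpha r\le r_0$. This does not use (4).

**Progress.** We show that if $r_j\ge r_*$, $\theta_j\in\Theta$ and $\|\Delta_j\|\le r_j$, then $\theta_{j+1}\in\Theta$ and $\|\Delta_{j+1}\|\le r_{j+1}$. The first claim follows from regularity condition 3. If $\|\Delta\|<r/2$, then (1) gives $\|\Delta_{j+1}\|\le r/2+3L^2\alpha r\le r_{j+1}$.

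Otherwise $\tau+2\xi=\gamma\kappa r/2\le\gamma\kappa\|\Delta\|$, and Lemma 2 applies. With $\bar\Delta=\Delta/\|\Delta\|$, the vector $V^\top e_1$ is within $56\gamma$ of $\|V\|_F\bar\Delta$. By (5),
$$\bar\Delta^\top J\bar g\ge\|J^\top\bar\Delta\|^2-56\gamma L^2-\frac1{4L^2}\ge\frac1{2L^2}.$$
Therefore
$$\|\Delta-\alpha rJ\bar g\|^2\le r^2\Big(1-\frac{\alpha}{2L^2}+9L^4\alpha^2\Big).$$
The Jacobian is $L$-Lipschitz, so $\Delta_{j+1}$ is within $\frac L2(3L\alpha r)^2$ of $\Delta-\alpha rJ\bar g$. Combining these bounds,
$$\|\Delta_{j+1}\|\le r\Big(1-\frac{\alpha}{4L^2}+\frac92L^4\alpha^2(1+r_0)\Big)=r_{j+1}.$$

**The remaining rounds.** Let $j_*$ be the first index with $r_{j_*}<r_*$. By induction $\|\Delta_j\|\le r_j$ for all $j\le j_*$. The later steps have total length at most $3L\alpha\sum_{j\ge j_*}r_j\le24L^3r_*\le r_0$. Hence the iterates stay in $\Theta$, and (1) bounds their error by $r_*+24L^4r_*$.

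**Running time.** There are $O(L^8(1+r_0)\log(2+nr_0))$ rounds. In each of them $1/\xi_j$ and $1/\kappa_j$ are polynomially bounded. Let $\hat F$ be $F$ with $q$ replaced by $N$ generated samples, and $\mu_\theta$ by the mean $\hat\mu$ of $N$ further samples.

Put $y=f-\mu_\theta$. Each entry of the gradient or Hessian of $D_V$ is a bounded Lipschitz function of $\kappa Vy$ times a monomial of degree at most two in $\kappa y$. By symmetrization and vector contraction [15], the supremum of its sampling error over $\|V\|_F\le2$ has mean at most
$$C\sqrt{\mathbb E_q(1+\|y\|)^6/N}\le C'\sqrt{Lm^3/N}.$$
When $\|\hat\mu-\mu_\theta\|\le1$, changing the center alters the entry by at most $C(1+\|y\|)^2\|\hat\mu-\mu_\theta\|$. By Markov's inequality, a polynomial $N$ makes the gradients and Hessians of $\hat F$ and $F$ agree within $\xi/2$ on this ball. It also leaves all generated feature vectors polynomially bounded.

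Since $T$ is bounded, Fact 1 applies to $\hat F$ with polynomial $K$, and finds a $(\xi/2)$-local maximum. The proof that $\|V\|_F\le2$ in Lemma 2 applies equally to $\hat F$. The point is therefore a $\xi$-local maximum of $F$. Finally, we take $\hat g$ to be the empirical covariance of $s_\theta$ and $D_V$ on $N$ fresh samples, which has mean squared error $O(Lm/N)$. A union bound over the rounds completes the proof. ∎

## 4 Applications of Theorem 1 to Robust Estimation

We now verify (4) for specific tasks. In Corollaries 1, 2 and 4 the probability refers to the clean sample, and the bound holds for every run that follows steps 1 and 2. The implementation and the projection in Remark 1 add at most $2\delta$ to the failure probability.

### 4.1 Mean estimation for nonparametric families

Take $f(x)=x\in\mathbb R^d$ and $q_\theta=N(\theta,I)$. This generator is regular with $L=15$ and $\Theta=\mathbb R^d$, for any $r_0\ge\max\{1,\|\theta_0-\mu^\star\|\}$. The coordinatewise median lies in the bounding box of the clean points, so starting there makes $r_0$ polynomial.

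**Corollary 1.** *Let $p^\star$ have mean $\mu^\star$ and covariance $(1-\nu)I\preceq\Sigma\preceq I$, where $0\le\nu\le1$. Assume $\mathbb E\,\psi\big((u^\top(X-\mu^\star))^2\big)\le1$ for all unit $u$, where $\psi$ is an Orlicz function. Put*
$$\tilde\epsilon=\epsilon+\frac{\log(2/\delta)}n,\qquad M^2=\psi^{-1}(1/\tilde\epsilon)+\log(1/\tilde\epsilon)+\frac\nu{\tilde\epsilon},\qquad S=\sqrt{\frac{\operatorname{tr}\Sigma+\log(2/\delta)}n}.$$
*There are absolute constants $c_0,c,C$ such that the following holds when $\tilde\epsilon\le1/3$ and $\tilde\epsilon M+S\le c$. Under strong contamination, training with $\kappa_*=c_0/M$ gives, with probability $1-\delta$,*
$$\|\hat\theta-\mu^\star\|\le C(\tilde\epsilon M+S).$$

**Remark 2.** For bounded covariance, take $\psi(x)=x$ and $\nu=1$. The error is $O(\sqrt\epsilon+S)$, which is minimax optimal. For identity covariance, the dependence on $\epsilon$ is $\epsilon^{1-1/k}$ with $k$ bounded moments, $\epsilon\log(1/\epsilon)$ for sub-exponential tails, and $\epsilon\sqrt{\log(1/\epsilon)}$ for sub-Gaussian tails. These optimal rates are also attained by filtering [4, 5]. The new point here is that GAN training attains them.

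For light tails with unknown covariance, our bound contains a term $\sqrt{\epsilon\nu}$ that the global solution of [3] avoids. We do not remove this term. There is evidence that efficient algorithms cannot match the global solution in this case [19], [20, Remark 1.4].

*Proof of Corollary 1.* Constants $C$ are absolute and do not depend on $c_0$. Fix a round, and a $\theta$ with $\|\Delta\|\le r$. Then $\kappa\|\Delta\|\le c_0\le1/4$. When $\|z\|\le1$, the function $H$ equals the polynomial
$$P=(a_1+a^\top z)\,t+3\gamma t^2.$$
We compare both expectations in (4) with those of $P$.

**A bounded minorant.** Put $z_0=\kappa V(x-\mu^\star)$, $t_0=\kappa u^\top(x-\mu^\star)$ and $\varrho=\|(z_0,t_0)\|$. Expanding around $\mu^\star$ gives
$$P=h_0+\ell+(a^\top z_0)t_0+3\gamma t_0^2,$$
where $h_0$ is a constant with $|h_0|\le1$, and $\ell$ is linear in $(z_0,t_0)$ with $|\ell|\le2\varrho$. Let $\zeta=\min\{1,(2-4\varrho)_+\}$, and define
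$$G=\zeta\,(P-h_0)-(1-\zeta)\,5/\gamma.$$
If $\zeta>0$, then $\varrho<1/2$, so $\|z\|\le1$ and $H=P$. Together with (3), this shows that $H\ge h_0+G$ everywhere.

The function $G$ is a fixed function of the seven linear forms $z_0,t_0,\ell,a^\top z_0$ in $x-\mu^\star$. Their coefficient vectors have norm at most $5\kappa_*$. Clipping the last two forms to $[-1,1]$ leaves $G$ unchanged, and makes it bounded and Lipschitz on $\mathbb R^7$, with $G(0)=0$. So one application of Fact 2 covers all rounds and all parameters. Replacing $\epsilon n$ points changes the average of $G$ by at most $C\epsilon$. With probability $1-\delta$, therefore,
$$\mathbb E_{\hat p_n}[H]\ge h_0+\mathbb E_{p^\star}[G]-C(\tilde\epsilon+\kappa_*S).\tag{6}$$

**Tails.** We have $|h_0+G-P|\le C\varrho^2\mathbf 1\{\varrho>1/4\}$. The quantity $\varrho^2$ is a sum of five terms. Each is at most $4\kappa^2U$, where $U=(v^\top(X-\mu^\star))^2$ for some unit vector $v$. If $\varrho>1/4$, the largest term exceeds $1/80$.

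Put $\beta=1/(320\kappa^2)$. Since $\psi(x)/x$ is non-decreasing, $\mathbb E[U\mathbf 1\{U>\beta\}]\le\beta/\psi(\beta)$. For small $c_0$ we have $\beta>8M^2$, and hence
$$\mathbb E_{p^\star}\big[\varrho^2\mathbf 1\{\varrho>1/4\}\big]\le100\kappa^2\beta/\psi(\beta)\le\tilde\epsilon.\tag{7}$$
Under $q$, the vector $(z,t)$ is centered Gaussian, and $|H-P|\le C\|(z,t)\|^2\mathbf 1\{\|z\|>1\}$. The same calculation with the Orlicz function $e^{x/4}-1$ gives
$$\mathbb E_q|H-P|\le C\tilde\epsilon.\tag{8}$$

**The polynomial part.** A direct computation gives
$$\mathbb E_{p^\star}[P]-\mathbb E_q[P]=\kappa a_1u^\top\Delta+\kappa^2(V^\top a+3\gamma u)^\top(\Sigma-I+\Delta\Delta^\top)u.$$
The last term has absolute value at most $3\kappa^2(\nu+r^2)\le3\tilde\epsilon+3c_0\kappa r$. With (6)–(8), this proves (4) for
$$\tau=C(\tilde\epsilon+\kappa_*S)+3c_0\kappa r.$$
Choose $c_0\le\gamma/24$, and recall that $\kappa r=\min\{\kappa_*r,c_0\}$. For small $c$, we get $\tau\le\gamma\kappa r/4$ whenever $r\ge r_*:=C'(\tilde\epsilon M+S)$. Theorem 1 finishes the proof. ∎

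### 4.2 Regular models under Huber contamination

When the generator contains $p^\star$, its tails need not be truncated. Their contribution to (4) cancels between the data and the generator, and this removes the logarithmic loss.

**Corollary 2.** *Let the generator be $(L,r_0)$-regular with $p^\star=q_{\theta^\star}$, and put $S=\sqrt{(m+\log(2/\delta))/n}$. There are constants $c_0,c,C$, depending only on $L$, such that the following holds when $\epsilon+S\le c\min\{1,r_0\}$. Under Huber contamination, training with $\kappa_*=c_0$ gives, with probability $1-\delta$,*
$$\|\hat\theta-\theta^\star\|+\mathsf{TV}(q_{\hat\theta},p^\star)\le C(\epsilon+S).$$

**Remark 3.** The algorithm does not need to know $\epsilon$. The rate $\epsilon+\sqrt{m/n}$ is minimax optimal. Indeed, bounded Fisher information makes the Hellinger distance Lipschitz in $\theta$, so the two-point argument of [21] and Assouad's lemma apply.

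The corollary covers every exponential family that can be sampled and is regular in the sense of Section 2.2. In other models, a natural choice of $f$ is the score at $\theta_0$. The restriction to Huber contamination matters. If clean points can also be deleted, statistical query lower bounds exclude error $O(\epsilon)$ in polynomial time already for a Gaussian mean [22].

*Proof of Corollary 2.* Constants $C$ depend only on $L$, and not on $c_0$.

**Lower deviations.** Consider all sets $\{H>\beta\}$, with $\beta\in\mathbb R$ and with $z,t$ arbitrary affine functions of $f$. The gradient and Hessian of $T$ are semialgebraic. Each set is therefore described by a fixed Boolean combination of polynomial inequalities in $(z,t,a,b,\gamma,\beta)$. The class has $O(m)$ real parameters, so its VC dimension is $O(m)$ [18].

Apply Fact 3 to the clean sample with $\pi=2^{-i}$ and failure probability $\delta2^{-i-1}$, for $i=0,1,\dots$. A frequency cannot fall more than $\pi$ below a probability that is at most $\pi$. Also $\min\{\pi,\Lambda/n\}\le\sqrt{\pi\Lambda/n}$. Thus, with probability $1-\delta$, the clean empirical distribution $\hat p^\star$ satisfies
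$$p^\star(A)-\hat p^\star(A)\le CS\sqrt{p^\star(A)\log(e/p^\star(A))}\le CS\,p^\star(A)^{2/5}\tag{9}$$
for every set $A$ in the class.

Fix a round, and a $\theta\in\Theta$ with $\|\Delta\|\le r$. Then $|t|\le1+|u^\top(f-\mu^\star)|$. By (3), the function $\bar H=H+4/\gamma$ is non-negative. The sixth moment bound gives $p^\star(\bar H>\beta)\le C(1+\beta)^{-3}$. Integrating (9) over $\beta\ge0$ yields $\mathbb E_{\hat p^\star}[\bar H]\ge\mathbb E_{p^\star}[\bar H]-CS$.

The added points contribute non-negative values, so $\mathbb E_{\hat p_n}[\bar H]\ge(1-\epsilon)\mathbb E_{\hat p^\star}[\bar H]$. Since $\mathbb E_{p^\star}[\bar H]\le C$, we obtain
$$\mathbb E_{\hat p_n}[H]\ge\mathbb E_{p^\star}[H]-C(\epsilon+S).\tag{10}$$

**Cancellation.** Write $H=a_1t+h$. The first term contributes exactly $\kappa a_1u^\top\Delta$ to $\mathbb E_{p^\star}[H]-\mathbb E_q[H]$. By (1), $\|\theta-\theta^\star\|\le Lr$, and $\|\mu_\vartheta-\mu_\theta\|\le L^2r$ for every $\vartheta\in[\theta,\theta^\star]$. Hence (3) gives $\|h\|_{L^2(q_\vartheta)}\le C\kappa^2(1+r)^2$.

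We use (2) when $r\le1$, and this norm bound directly when $r>1$. In both cases
$$|\mathbb E_{p^\star}[h]-\mathbb E_q[h]|\le C\kappa^2r(1+r)\le2Cc_0\,\kappa r.$$
With (10), this proves (4) for $\tau=C(\epsilon+S)+2Cc_0\kappa r$. Choose $c_0$ so that $2Cc_0\le\gamma/8$. Since $\kappa r=c_0\min\{r,1\}$, we have $\tau\le\gamma\kappa r/4$ for all $r\ge r_*:=C'(\epsilon+S)$, provided $c$ is small.

Theorem 1 and (1) bound the parameter error. Applying (2) to indicator functions bounds the total variation error. ∎

### 4.3 Second-moment estimation

**Corollary 3.** *Let $p^\star=N(\mu,\Sigma)$ on $\mathbb R^d$, with both parameters unknown and the eigenvalues of $\Sigma$ between $2^{-\mathrm{poly}(d)}$ and $2^{\mathrm{poly}(d)}$. There are absolute constants $c,C$ and an algorithm running in time $\mathrm{poly}(n,d)$ with the following guarantee. Under Huber contamination with $\epsilon\le c$ and $n\ge Cd^2\log^C(2d)$, with probability at least $0.9$ it outputs $\hat\mu,\hat\Sigma$ such that*
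$$\mathsf{TV}\big(N(\hat\mu,\hat\Sigma),N(\mu,\Sigma)\big)\le C\big(\epsilon+d/\sqrt n\big).$$

**Remark 4.** Equivalently, $\|\Sigma^{-1/2}(\hat\mu-\mu)\|$ and $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F$ are both $O(\epsilon+d/\sqrt n)$, which is optimal. Error $O(\epsilon)$ needs $O(d^2/\epsilon^2)+d^2\,\mathrm{polylog}(d)$ samples. An earlier algorithm is used only to initialize the generator at constant accuracy.

*Proof of Corollary 3.* Take $f(x)=(x,xx^\top)$, with the Frobenius norm on the symmetric matrix component, so that $m=O(d^2)$. Let $q_\theta$ have density proportional to $e^{\theta^\top f}$ with respect to $N(0,I)$, and let $\Theta=\{\|\theta\|\le1/4\}$.

Each $q_\theta$ is a Gaussian $N(m_\theta,\Sigma_\theta)$ with $\|m_\theta\|\le1/2$ and $\frac23I\preceq\Sigma_\theta\preceq2I$. For a unit vector $u=(v,A)$,
$$\mathrm{Var}_\theta(u^\top f)=\big\|\Sigma_\theta^{1/2}(v+2Am_\theta)\big\|^2+2\big\|\Sigma_\theta^{1/2}A\Sigma_\theta^{1/2}\big\|_F^2.$$
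This lies between two positive absolute constants. Gaussian hypercontractivity bounds the sixth central moment. Regularity conditions 1 and 2 therefore hold with an absolute $L$. By (1), condition 3 holds with $\theta_0=0$ and $r_0=1/(16L)$, provided $\|\theta^\star\|\le r_0/L$.

For each fixed small $\epsilon_0$, the polynomial-time algorithm of [23] tolerates strong contamination at level $\epsilon_0$ with $d^2\,\mathrm{polylog}(d)$ samples. With probability $0.99$, it estimates $\mu$ and $\Sigma$ to error $\tilde O(\epsilon_0)$ in the two norms of Remark 4. Center and whiten the data with this estimate. For a small enough absolute $\epsilon_0$, the transformed distribution satisfies $\|\theta^\star\|\le r_0/L$.

The same data can be reused for training. The event (9) covers all quadratic polynomials $z,t$ in $x$, so it does not depend on the affine transformation. The rest of the proof of Corollary 2 is deterministic given (9). Apply it with $\delta=0.01$ and transform back. ∎

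### 4.4 Linear regression

**Corollary 4.** *Let $X\in\mathbb R^d$ have a known distribution that can be sampled, with $\mathbb E[XX^\top]=I$ and $\mathbb E|u^\top X|^{12}\le K$ for all unit $u$. Let $Y=X^\top\theta^\star+Z$, where $\|\theta^\star\|\le1$ and $Z\sim N(0,1)$ is independent of $X$. Assume Huber contamination of the pairs $(X,Y)$, and that $\epsilon$ and $(d+\log(2/\delta))/n$ are below a constant depending on $K$. With probability $1-\delta$, training gives*
$$\mathbb E_{p^\star}\big[(Y-X^\top\hat\theta)^2-(Y-X^\top\theta^\star)^2\big]\le C_K\Big(\epsilon^2+\frac{d+\log(2/\delta)}n\Big).$$

**Remark 5.** This is the optimal rate for Gaussian covariates, which [7] attains up to logarithmic factors in the sample size. Here the covariates may be heavy-tailed, and their moment bounds need no sum-of-squares certificate. We do need samples from their distribution.

*Proof of Corollary 4.* Let $q_\theta$ be the law of $(X,X^\top\theta+Z)$, and take $f(x,y)=xy$. Then $\mu_\theta=\theta$, $J_\theta=I$ and $s_\theta=x(y-x^\top\theta)$, so the Fisher information is $I$. Take $\theta_0=0$, $r_0=1$ and $\Theta=\{\|\theta\|\le3\}$. On $\Theta$, the Cauchy–Schwarz inequality bounds the sixth moment of $u^\top f=(u^\top X)Y$ in terms of $K$. The generator is therefore regular with $L$ depending only on $K$. The excess loss equals $\|\hat\theta-\theta^\star\|^2$, and Corollary 2 applies. ∎

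## References

1. C. Gao, J. Liu, Y. Yao and W. Zhu. Robust estimation and generative adversarial nets. ICLR, 2019.
2. C. Gao, Y. Yao and W. Zhu. Generative adversarial nets for robust scatter estimation: a proper scoring rule perspective. JMLR, 2020.
3. B. Zhu, J. Jiao and M. I. Jordan. Robust estimation for nonparametric families via generative adversarial networks. ISIT, 2022.
4. I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.
5. I. Diakonikolas, D. Kane and A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. NeurIPS, 2020.
6. I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robustly learning a Gaussian: getting optimal error, efficiently. SODA, 2018.
7. I. Diakonikolas, D. Kane, A. Pensia and T. Pittas. Near-optimal algorithms for Gaussians with Huber contamination: mean estimation and linear regression. NeurIPS, 2023.
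8. I. Diakonikolas, D. Kane, A. Stewart and Y. Sun. Outlier-robust learning of Ising models under Dobrushin's condition. COLT, 2021.
9. Y. Cheng, I. Diakonikolas, R. Ge and M. Soltanolkotabi. High-dimensional robust mean estimation via gradient descent. ICML, 2020.
10. B. Zhu, J. Jiao and J. Steinhardt. Robust estimation via generalized quasi-gradients. Information and Inference, 2022.
11. R. I. Oliveira, Z. F. Rico and P. Thompson. The optimization landscape of robust high-dimensional mean estimation: stability, moment adaptation, and mirror descent reweighting. arXiv:2611.14966, 2026.
12. S. Mei, T. Misiakiewicz, A. Montanari and R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. COLT, 2017.
13. O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. H. Poincaré Probab. Statist., 2012.
14. C. Jin, R. Ge, P. Netrapalli, S. Kakade and M. I. Jordan. How to escape saddle points efficiently. ICML, 2017.
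15. A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.
16. O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math., 2002.
17. E. Giné and V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. Ann. Probab., 2006.
18. P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
19. S. Hopkins and J. Li. How hard is robust mean estimation? COLT, 2019.
20. I. Diakonikolas, S. Hopkins, A. Pensia and S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194, 2024.
21. M. Chen, C. Gao and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. Ann. Statist., 2018.
22. I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
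23. P. Kothari, P. Manohar and B. H. Zhang. Polynomial-time sum-of-squares can robustly estimate mean and covariance of Gaussians optimally. ALT, 2022.
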